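\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\sig}{\operatorname{sig}}

\title{Log-loss Regret of Smooth Parametric Classes:\\ A Phase Transition at $T=d^3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential probability assignment against $d$-parameter classes of experts whose log-loss has a bounded Hessian. For binary labels and parameters in the unit ball, the largest minimax regret of such a class was known to lie between $\frac d2\log(T/d^2)$ and $\frac d2\log(T/d)$, up to an additive $O(d)$. We determine it to this accuracy: it is $\frac d4\log(T/d)$ for $d\le T\le d^3$, and $\frac d2\log(T/d^2)$ for $T\ge d^3$. More generally, we prove bounds that match up to $O(d)$ for arbitrary bounded parameter sets, every fixed order of smoothness, and labels of up to $d$ bits. The lower bound comes from smooth bumps with random signs at many scales. The upper bound is achieved by an explicit predictor. We also show that for Bayesian mixtures over the parameter the rate $\frac d2\log(T/d)$ cannot be improved by any prior or smooth truncation, so below the transition these mixtures lose a factor of two in the leading term.
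\end{abstract}

\section{Introduction}

Sequential probability assignment is played over $T$ rounds. In round $t$ the learner sees a feature $x_t\in\CX$ and announces a distribution $\hat p_t$ on a label set $\CY$. It then sees a label $y_t$ and pays $\ell(\hat p_t,y_t)=-\log\hat p_t(y_t)$. We take $\CY=\{0,1\}^b$, and the main case is $b=1$. The learner competes with a parametric class $\CH_f=\{f(w,\cdot):w\in\CW\}$, where $\CW\subset\RR^d$ and $f(w,x)$ is a distribution on $\CY$. Its regret is
\[
R_T=\sum_{t=1}^T\ell(\hat p_t,y_t)-\inf_{w\in\CW}\sum_{t=1}^T\ell(f(w,x_t),y_t).
\]

\noindent\textbf{Fixed Design:} If the learner's strategy may depend on the whole sequence $x^T$, the minimax regret is $r_T^*(\CH_f)=\sup_{x^T}\inf_{\hat p}\sup_{y^T}R_T$.

\smallskip
\noindent\textbf{Sequential Design:} If the features arrive one at a time, it is
\[
r_T^a(\CH_f)=\sup_{x_1}\inf_{\hat p_1}\sup_{y_1}\cdots\sup_{x_T}\inf_{\hat p_T}\sup_{y_T}R_T\ \ge\ r_T^*(\CH_f).
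\]

Wu, Heidari, Grama and Szpankowski \cite{whgs22} considered the binary classes for which the Hessian of the loss in $w$ has operator norm at most $C$. Let $C=1$ and let $\CW$ be the unit ball. For $T\ge d$, their Theorems 4 and 5 give
\begin{equation}\label{eq:known}
\frac d2\log\frac T{d^2}-O(d)\ \le\ \sup_f r_T^a(\CH_f)\ \le\ \frac d2\log\frac Td+O(d).
\end{equation}
This identifies the leading term when $d=T^{o(1)}$. When $T$ is polynomial in $d$, the gap has the same order as the upper bound, and for $T\le d^2$ the lower bound is vacuous. Our goal is to find how far each side of \eqref{eq:known} can be improved.

\paragraph{The Classical Formula.}
For a fixed regular model, the regret is $\frac d2\log\frac T{2\pi}+\log\int_\CW\sqrt{\det I(w)}\,dw+o(1)$, where $I$ is the Fisher information per round \cite{rissanen96}. In the setting of \eqref{eq:known}, one binary label contributes a matrix of rank at most one and norm at most one. Thus $\operatorname{tr}I\le1$ and $\det I\le d^{-d}$. The unit ball has volume $d^{-d/2}e^{O(d)}$, so the formula never gives more than $\frac d2\log(T/d^2)+O(d)$. This suggests that the lower bound in \eqref{eq:known} is the truth, as it is for logistic regression when $T\ge d^2$ \cite{kn05,shamir20}. We show that this is correct only from $T\approx d^3$ onward.

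\paragraph{Main Contributions.}
Let $N(\CW,\delta)$ be the Euclidean covering number. Up to $O(d)$, the bound of \cite[Theorem 4]{whgs22} for a general set $\CW$ is $\log N(\CW,\sqrt{d/(CT)})$. We find the radius that makes such a bound exact. If the derivatives of the loss of orders $2,\dots,k$ are bounded (Definition~\ref{def:class}), the worst-case regret is
\begin{equation}\label{eq:delta}
\log N(\CW,\delta_k)+O(d),\qquad
\delta_k=\frac1{\sqrt C}\min\left\{\frac d{\sqrt{bT}},\ \Big(\frac dT\Big)^{1/(2k)}\right\}.
\end{equation}
Theorem~\ref{th:upper} proves the upper bound in the sequential design. Theorem~\ref{th:lower} proves the lower bound in the fixed design, provided $\CW$ is not so large that the regret saturates at order $T$. The two terms in $\delta_k$ cross at $T=d^3$ when $k=2$ and $b=1$. Below this point both sides of \eqref{eq:known} improve, and they meet at the leading constant $1/4$.

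Theorem~\ref{th:bayes} shows that the radius $\sqrt{d/(CT)}$ is exact for Bayesian mixtures over the parameter, with any prior and any smooth truncation. The analysis in \cite{whgs22} is therefore tight for its algorithm, and the improvement requires a different predictor. Table~\ref{tab} lists the results for the unit ball.

\begin{table}[h]
\centering
\caption{Worst-case regret for the unit ball and $C=1$. Each entry is both an upper and a lower bound, up to an additive $O(d)$. Labels are binary unless stated otherwise.}\label{tab}
\smallskip\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|r}
\toprule
\textbf{Class}&\textbf{Range}&\textbf{Regret}&\textbf{Source}\\
\midrule
Bounded Hessian&$d\le T\le d^3$&$\frac d4\log\frac Td$&Theorems~\ref{th:upper}, \ref{th:lower}\\
Bounded Hessian&$T\ge d^3$&$\frac d2\log\frac T{d^2}$&Theorems~\ref{th:upper}, \ref{th:lower}\\
Order $k$, labels of $b\le d$ bits&$T\ge d$&$\max\{\frac d{2k}\log\frac Td,\ \frac d2\log\frac{bT}{d^2}\}$&Theorems~\ref{th:upper}, \ref{th:lower}\\
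Order $k$, best Bayesian mixture&$T\ge d$&$\frac d2\log\frac Td$&Theorem~\ref{th:bayes}, \cite{whgs22}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Work.}
To our knowledge, \eqref{eq:known} gives the best previous bounds for the bounded Hessian class. Sharper results use the generalized linear form $f(\langle w,x\rangle)$. These include the bound of Kakade and Ng \cite{kn05}, whose Gaussian variational argument we use, the lower bounds of Shamir \cite{shamir20}, and recent work on large or unbounded weights \cite{cpz26,djs26}. For general classes, the regret is expressed exactly by a contextual Shtarkov sum \cite{lar24}, and it has been bounded through various entropies \cite{cbl06,bfr20,jpr25}. For parametric classes these bounds have been applied through Lipschitz continuity, which gives a leading term no smaller than $\frac d2\log(T/d)$.

Mixtures supported on the model are known to be suboptimal in some cases. An example appears in the journal version \cite{whgs23} of \cite{whgs22}. For a fixed non-exponential family, Takeuchi and Barron \cite{tb24} show that such mixtures lose an additive constant, because the observed and expected Fisher informations differ. In Theorem~\ref{th:bayes} the same effect changes the leading term.

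Several of our tools come from earlier work. Online chaining is due to \cite{cbl99,gg15}. Unbiased estimation of polynomials under Gaussian noise is classical, see \cite{lns99}, and Gaussian smoothing of multilinear forms is used in \cite{adenali25}. The limit that a $b$-bit observation places on the trace of the Fisher information is familiar from distributed estimation \cite{bho20}. Lemma~\ref{lem:info} is a form of a bound of Haussler and Opper \cite{ho97}. Lemma~\ref{lem:balls} combines ideas from padded partitions \cite{mn07} and multiple packings \cite{zv23}.

\section{Problem Formulation and Preliminaries}

Throughout, $k\ge2$, $1\le b\le d$, and $\CW\subset\RR^d$ is nonempty and bounded. Logarithms are natural. Constants in $O(\cdot)$ depend on $k$ only. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a multilinear form, and $B(w,r)$ for the closed Euclidean ball.

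\begin{definition}\label{def:class}
The family $\CF_k(C)$ consists of all $f$, on any feature set $\CX$, such that for every $x$ and $y$ the function $w\mapsto\log f_y(w,x)$ is finite and $k$ times differentiable on $\RR^d$, with
\[
\|D_w^j\log f_y(w,x)\|\le C^{j/2}\qquad\text{for all }w\in\RR^d\text{ and }2\le j\le k.
\]
\end{definition}

For $k=2$ and $b=1$ this is the assumption of \cite[Theorem 4]{whgs22}. Rescaling $w$ by $\sqrt C$ reduces every statement below to $C=1$, which we assume in all proofs.

The number $N(\CW,\delta)$ is the least number of balls of radius $\delta$ that cover $\CW$. A set is \emph{$s$-separated} if its points are at pairwise distance greater than $s$. A maximal $s$-separated subset of a set is an $s$-cover of it. By comparing volumes,
\begin{equation}\label{eq:vol}
\text{a ball of radius $r$ contains at most $(1+2r/s)^d$ points of an $s$-separated set.}
\end{equation}

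\paragraph{Lower Bounds.}
For a finitely supported distribution $\nu$ on $\CX$, define the \emph{affinity}
\[
A_\nu(w,w')=\E_{x\sim\nu}\sum_y\sqrt{f_y(w,x)f_y(w',x)}\ \le1.
\]
The next lemma is proved in Appendix~\ref{app:info}.

\begin{lemma}\label{lem:info}
Let $w$ be uniform on a finite set $P\subset\CW$, let $x_1,\dots,x_T$ be i.i.d.\ from $\nu$, and let $y_t\sim f(w,x_t)$ independently. Then
\[
r_T^*(\CH_f)\ge I(w;y^T\mid x^T)\ge\log|P|-\log\max_{w\in P}\sum_{w'\in P}A_\nu(w,w')^T.
\]
\end{lemma}

\paragraph{Upper Bounds.}
We use two standard facts. First, consider experts indexed by $\omega$, which may use past labels, with cumulative losses $L(\omega)$. The \emph{Bayesian predictor} with prior $\mu$ announces the posterior mean of their predictions. By telescoping and Jensen's inequality, its cumulative loss is
\begin{equation}\label{eq:bayes}
-\log\int e^{-L(\omega)}\,d\mu(\omega)\ \le\ \E_{\omega\sim\mu'}L(\omega)+\mathrm{KL}(\mu'\|\mu)\qquad\text{for every distribution }\mu'.
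\end{equation}
Second, let $l_1,\dots,l_T$ be arbitrary functions from a finite set $V$ to $[-M,M]$. The exponential weights $q_t(n)\propto\exp(-\eta\sum_{r<t}l_r(n))$ satisfy \cite[Theorem 2.2]{cbl06}
\begin{equation}\label{eq:hedge}
\sum_t\sum_{n\in V}q_t(n)l_t(n)-\min_{n\in V}\sum_tl_t(n)\le\frac{\log|V|}\eta+\frac{\eta TM^2}2.
\end{equation}

A score vector $z\in\RR^\CY$ defines a prediction proportional to $e^{z_y}$, with loss $\phi(z,y)=\log\sum_{y'}e^{z_{y'}}-z_y$. The function $\phi$ is convex in $z$, and $\|\nabla_z\phi\|_1\le2$.

\section{Main Results}

\paragraph{General Upper Bound.}
We begin with the predictor that our lower bound will match.

\begin{theorem}\label{th:upper}
Let $f\in\CF_k(1)$ and $0<\delta\le1/4$. On every sequence, the regret of Algorithm~\ref{alg} is at most
\begin{equation}\label{eq:upper}
\log N(\CW,\delta)+\frac d2+\frac{165\,bT\delta^2}d+14\,\delta^k\sqrt{dT}.
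\end{equation}
Consequently, for all $f\in\CF_k(C)$ and $T\ge d$,
\[
r_T^a(\CH_f)\le\log N(\CW,\delta_k)+14d.
\]
\end{theorem}

The algorithm splits the log-likelihood into two parts near each point $c$ of a $\delta$-cover. Write
\[
\big(\log f_y(c+v,x_t)\big)_{y\in\CY}=Q_t(v)+\rho_t(v),
\]
where $Q_t$ is the Taylor polynomial of degree $k-1$ at $v=0$. We suppress $c$ in the notation. Each coordinate of $\rho_t$ has $k$th derivative of norm at most one, and its lower derivatives vanish at $0$. Hence
\begin{equation}\label{eq:rem}
\|D^j\rho_{t,y}(v)\|\le\|v\|^{k-j}\qquad(0\le j\le k).
\end{equation}

The polynomial part is handled by a Gaussian prior of variance $\sigma^2=\delta^2/d$ per coordinate. Such noise can shift the mean of a nonlinear function by order $\delta^2$, whereas we can only afford order $b\delta^2/d$ per round. We therefore replace $Q_t$ by the real polynomial
\[
\tilde Q_t(u)=\E\,Q_t(u+\mathrm i\sigma g'),\qquad g'\sim\mathcal N(0,I_d),\quad \mathrm i=\sqrt{-1},
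\]
which removes the bias. For $k=2$ we simply have $\tilde Q_t=Q_t$.

The remainder is handled by chaining. Let $J=\lceil\log_2T\rceil$ and $V_0=\{0\}$. For $1\le j\le J$, let $V_j$ be a maximal $2^{-j}\delta$-separated subset of $B(0,\delta)$. For $n\in V_j$, let $\pi_j(n)$ be a nearest point of $V_{j-1}$, and put
\[
\Delta_{j,t}(n)=\rho_t(n)-\rho_t(\pi_j(n)),\qquad M_j=2^{2-j}\delta^k,\qquad\eta_j=\frac2{M_j}\sqrt{\frac{jd}T}.
\]

\begin{algorithm}[h]
\caption{Debiased Bayesian predictor with chaining}\label{alg}
\textbf{Input}: $f\in\CF_k(1)$, horizon $T$, and a smallest $\delta$-cover $\mathcal C$ of $\CW$
\begin{algorithmic}[1]
\State Index the experts by $(c,u)\in\mathcal C\times\RR^d$, with prior $\mathrm{Unif}(\mathcal C)\otimes\mathcal N(0,\sigma^2I_d)$
\State Give each expert its own distributions $q_j$ on $V_j$, $1\le j\le J$, initially uniform
\For{$t=1,\dots,T$}
\State Observe $x_t$. Expert $(c,u)$ predicts with the score vector
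\[
\hat z_t=\tilde Q_t(u)+\sum_{j=1}^J\sum_{n\in V_j}q_j(n)\Delta_{j,t}(n)
\]
\State Announce the posterior mean of these predictions, observe $y_t$, and update the posterior
\State Each expert sets $\gamma_t=\nabla_z\phi(\hat z_t,y_t)$ and updates $q_j(n)\propto q_j(n)e^{-\eta_j\langle\gamma_t,\Delta_{j,t}(n)\rangle}$
\EndFor
\end{algorithmic}
\end{algorithm}

The main step of the analysis is the following lemma, proved in Appendix~\ref{app:debias}. It needs no lower bound on the probabilities assigned by $f$.

\begin{lemma}\label{lem:debias}
Let $\delta\le1/4$, $\|v\|\le\delta$ and $u\sim\mathcal N(v,\sigma^2I_d)$. For every $c$, $x_t$ and $y_t$,
\[
\E\,\phi\big(\tilde Q_t(u)+\rho_t(v),y_t\big)\le\ell(f(c+v,x_t),y_t)+165\,b\sigma^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Fix $x^T$, $y^T$ and a comparator $w=c+v$ with $c\in\mathcal C$ and $\|v\|\le\delta$. Let $n_J\in V_J$ be nearest to $v$, and put $n_{j-1}=\pi_j(n_j)$. Then $\rho_t(n_J)=\sum_j\Delta_{j,t}(n_j)$. By \eqref{eq:rem}, each coordinate of $\rho_t$ is $\delta^{k-1}$-Lipschitz on $B(0,\delta)$, so
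\[
|\langle\gamma_t,\Delta_{j,t}(n)\rangle|\le M_j,\qquad|\langle\gamma_t,\rho_t(n_J)-\rho_t(v)\rangle|\le2\delta^k/T.
\]
By \eqref{eq:vol}, $\log|V_j|\le2jd$. For each $u$, convexity of $\phi$ and an application of \eqref{eq:hedge} at each level give
\begin{align*}
\sum_t\Big[\phi(\hat z_t,y_t)-\phi\big(\tilde Q_t(u)+\rho_t(v),y_t\big)\Big]
&\le\sum_t\big\langle\gamma_t,\ \hat z_t-\tilde Q_t(u)-\rho_t(v)\big\rangle\\
&\le2\delta^k+\sum_{j\ge1}2M_j\sqrt{jdT}\ \le\ 14\,\delta^k\sqrt{dT},
\end{align*}
where we used $\sum_j2^{-j}\sqrt j\le\sqrt2$. Now apply \eqref{eq:bayes} with the distribution $\mu'$ that fixes $c$ and draws $u\sim\mathcal N(v,\sigma^2I_d)$. Its divergence from the prior is
\[
\log|\mathcal C|+\frac{\|v\|^2}{2\sigma^2}\le\log N(\CW,\delta)+\frac d2.
\]
Lemma~\ref{lem:debias} then yields \eqref{eq:upper}.

If $T\ge d$, then $\delta_k\le1$ and we may take $\delta=\delta_k/4$. By \eqref{eq:vol}, $N(\CW,\delta)\le9^dN(\CW,\delta_k)$. Thus \eqref{eq:upper} exceeds $\log N(\CW,\delta_k)$ by at most $(\log9+\frac12+\frac{165}{16}+\frac{14}{16})d\le14d$.
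\end{proof}

\paragraph{Matching Lower Bound.}
Our main result shows that the radius $\delta_k$ is optimal whatever the shape of $\CW$.

\begin{theorem}\label{th:lower}
Suppose that $T\ge d$ and $\log N(\CW,C^{-1/2})\le T/2$. Then there is $f\in\CF_k(C)$, with a finite feature set, such that
\[
r_T^a(\CH_f)\ge r_T^*(\CH_f)\ge\log N(\CW,\delta_k)-O(d).
\]
The same lower bound holds for the minimax expected regret when the features are i.i.d.\ from a suitable known distribution and the labels are generated by a member of $\CH_f$.
\end{theorem}

Some restriction on the size of $\CW$ is necessary, since the regret for binary labels never exceeds $T\log2$. For a ball of radius $C^{-1/2}$ the restriction holds automatically.

The proof is in Appendix~\ref{app:lower}, and the idea is as follows. The labels resolve the parameter to accuracy $\delta$ when they carry about $d$ nats at that scale. A label that depends linearly on $b$ random coordinates carries about $b\delta^2/d$ nats, which gives the first term of $\delta_k$. A radial bump of radius $\delta$ can only have height about $\delta^k$, but it distinguishes its center from its neighbors in all directions at once. Bumps with random signs therefore carry about $\delta^{2k}$ nats per round, with no factor $1/d$. This gives the second term.

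Using bumps at a single scale loses a term of order $d\log\log(T/d)$, so we use all scales. Disjoint bumps would then discard all but an $e^{-O(d)}$ fraction of the parameters at each scale. The next lemma, proved in Appendix~\ref{app:balls}, allows a bounded overlap and makes these losses summable.

\begin{lemma}\label{lem:balls}
Let $P\subset\RR^d$ be finite, $r>0$, and $\epsilon=2^{-j}$ for an integer $j\ge1$. There are a finite set $Z\subset\RR^d$ and a subset $P'\subset P$ with $|P'|\ge\frac16e^{-3\epsilon d}|P|$ such that:
\begin{enumerate}
\item every point of $\RR^d$ lies in at most $2\epsilon^{-2}$ of the balls $B(c,(1+\epsilon)r)$, $c\in Z$;
\item every point of $P'$ lies in exactly one of these balls, and is within $r$ of its center.
\end{enumerate}
\end{lemma}

\begin{example}[Bounded Hessian]
Let $k=2$, $b=1$ and $\CW=B(0,R)$. Then $\log N(\CW,\delta)=\frac d2\log(1+R^2/\delta^2)+O(d)$. Under the hypotheses of Theorem~\ref{th:lower},
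\[
\sup_{f\in\CF_2(C)}r_T^a(\CH_f)=\frac d2\log\left(1+CR^2\max\left\{\frac T{d^2},\sqrt{\frac Td}\right\}\right)+O(d),
\]
with an absolute constant in $O(d)$. Take $C=R=1$. At $T=d^2$, the bounds \eqref{eq:known} allow any leading term between $0$ and $\frac12d\log d$, and the true one is $\frac14d\log d$. For all $d\le T\le d^3$, the worst-case regret exceeds the value suggested by the classical formula by $\frac d4\log(d^3/T)-O(d)$.
\end{example}

\begin{example}[Higher smoothness and longer labels]
For binary labels, the two terms of $\delta_k$ cross at $T=d^{2+1/(k-1)}$. On the unit ball with $C=1$ and $T=d^2$, logistic regression has regret $O(d)$ \cite{kn05}, while the worst class in $\CF_k(1)$ has regret $\frac1{2k}d\log d+O(d)$. So each further derivative lowers the regret, but no fixed number of derivatives recovers the generalized linear rate. At the other extreme, $b=d$ gives $\delta_k=\sqrt{d/(CT)}$ for every $k$. The radius in \cite[Theorem 4]{whgs22} is thus the correct one for labels of $d$ bits.
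\end{example}

\paragraph{Limits of Bayesian Mixtures.}
Let $b=1$ and identify $f(w,x)$ with the probability of the label $1$. By a \emph{truncated mixture} we mean the Bayesian predictor over the experts $(f(w,\cdot)+\alpha)/(1+2\alpha)$, for some $\alpha\ge0$ and some prior on $w\in\RR^d$. The prior need not be supported on $\CW$. This covers both algorithms of \cite{whgs22} when they are run over the parameter. The next theorem is proved in Appendix~\ref{app:bayes}.

\begin{theorem}\label{th:bayes}
\textup{(i)} Under the hypotheses of Theorem~\ref{th:lower}, there is $f\in\CF_k(C)$ for which every truncated mixture has worst-case regret at least
\[
\log N\big(\CW,\sqrt{d/(CT)}\big)-O(d).
\]
\textup{(ii)} Let $\CW$ be the unit ball, and let $T/d$ exceed a sufficiently large absolute constant. There are $f\in\CF_2(1)$ and a single design $x^T$ on which every truncated mixture, even one chosen with knowledge of $x^T$, has worst-case regret at least
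\[
\frac d2\log\frac Td-\frac d2\log\log\frac Td-O(d).
\]
\end{theorem}

Consider the unit ball with $C=1$, and let $T/d\to\infty$ with $T\le d^{2+1/(k-1)}$. On the class in part (i), the worst-case regret of every truncated mixture is at least $k-o(1)$ times that of Algorithm~\ref{alg}.

\section{Conclusion}

We determined the worst-case log-loss regret of smooth parametric classes up to an additive $O(d)$. To this accuracy it is the same for the fixed and the sequential design. For the bounded Hessian class it changes form at $T=d^3$, and Bayesian mixtures over the parameter do not attain it. Our hard classes depend on $d$, $T$ and $\CW$, and Algorithm~\ref{alg} is not computationally efficient. We leave open the exact coefficient of the $O(d)$ term, and whether the regime $\frac d4\log(T/d)$ occurs for a class whose description has length polynomial in $d$.

\appendix

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}

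Let $p_w$ be the law of $(x^T,y^T)$ given $w$. Put $\bar p=|P|^{-1}\sum_wp_w$ and $h=|P|^{-1}\sum_w\sqrt{p_w}$. A choice of a fixed design strategy for each $x^T$, together with $\nu^{\otimes T}$, defines a law $q$ of $(x^T,y^T)$. Its regret is at least $\log(p_w/q)$ for every $w\in P$. Its expected regret is therefore at least
\[
\E\log(p_w/q)\ge\E\log(p_w/\bar p)=I(w;y^T\mid x^T).
\]
This proves the first inequality. For the second, Jensen's inequality gives
\[
-I(w;y^T\mid x^T)=\E\log\frac h{\sqrt{p_w}}+\E\log\frac{\bar p}{h\sqrt{p_w}}
\le\log\sum_{x^T,y^T}h^2+\log\sum_{x^T,y^T}\bar p.
\]
The last term is zero, and $\sum h^2=|P|^{-2}\sum_{w,w'}A_\nu(w,w')^T$. \qed

\section{Proof of Lemma~\ref{lem:debias}}\label{app:debias}

We drop the index $t$ from $Q$, $\rho$ and $x$. Put $w=c+v$, $z_y=\log f_y(\cdot,x)$ and $p_y=f_y(w,x)$. Since $z_y\le0$ everywhere and its Hessian has norm at most one,
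\[
0\ge z_y(w+\nabla z_y(w))\ge z_y(w)+\tfrac12\|\nabla z_y(w)\|^2.
\]
So $\|\nabla z_y(w)\|^2\le2\log(1/p_y)$. Together with \eqref{eq:rem}, this gives
\begin{equation}\label{eq:Qder}
\|\nabla Q_y(v)\|^2\le4\log(1/p_y)+2,\qquad\|D^jQ_y(v)\|\le2\quad(2\le j\le k-1).
\end{equation}
Write $u=v+\sigma g$, with $g$ standard Gaussian and independent of $g'$. Expanding the polynomial $Q_y$ at $v$ gives $\tilde Q_y(u)-Q_y(v)=\lambda_y+\zeta_y$, where
\[
\lambda_y=\sigma\langle\nabla Q_y(v),g\rangle,\qquad
\zeta_y=\zeta_y(g)=\sum_{j=2}^{k-1}\frac{\sigma^j}{j!}\,\E_{g'}D^jQ_y(v)\big[(g+\mathrm ig')^{\otimes j}\big].
\]
The law of $g+\mathrm ig'$ is invariant under multiplication by complex numbers of modulus one. Every homogeneous polynomial of positive degree in $g+\mathrm ig'$ therefore has mean zero, and so $\E\lambda_y=\E\zeta_y=0$.

The vector $\tilde Q(u)+\rho(v)$ has coordinates $\log p_y+\lambda_y+\zeta_y$. Hence the expected excess loss in the lemma equals
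\begin{equation}\label{eq:split}
\E\log\sum_yp_ye^{\lambda_y+\zeta_y}\le\frac12\E\log\sum_yp_ye^{2\lambda_y}+\frac12\E\log\sum_yp_ye^{2\zeta_y},
\end{equation}
where the inequality is Cauchy--Schwarz.

\medskip\noindent\textbf{The linear part.}
By \eqref{eq:Qder}, $\E e^{2\lambda_y}\le e^{4\sigma^2}p_y^{-8\sigma^2}$. Since $8\sigma^2\le1$, concavity gives $\sum_yp_y^{1-8\sigma^2}\le|\CY|^{8\sigma^2}$. By Jensen's inequality, the first term on the right of \eqref{eq:split} is at most $2\sigma^2+4b\sigma^2\log2\le5b\sigma^2$.

\medskip\noindent\textbf{The nonlinear part.}
Hoeffding's lemma gives $\log\sum_yp_ye^{2\zeta_y}\le2\sum_yp_y\zeta_y+2\max_y\zeta_y^2$. The second term in \eqref{eq:split} is thus at most $\E\max_y\zeta_y^2$. By multilinearity and \eqref{eq:Qder},
\[
\|\nabla\zeta_y(g)\|\le\sum_{j\ge2}\frac{2\sigma^j}{(j-1)!}\,\E_{g'}(\|g\|+\|g'\|)^{j-1}\le2\sigma\,e^{\sigma\|g\|}\,\E e^{\sigma\|g'\|}.
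\]
Gaussian concentration gives $\E e^{s\|g\|}\le e^{s\sqrt d+s^2/2}$ for $s\ge0$. With $m=2b\le2d$ we obtain
\[
\big(\E\|\nabla\zeta_y\|^m\big)^{1/m}\le2\sigma e^{2\delta+2\delta^2}\le4\sigma.
\]
The Maurey--Pisier inequality \cite[Theorem 2.2]{pisier86} implies that every polynomial $F$ with $\E F(g)=0$ satisfies
\[
\big(\E|F(g)|^m\big)^{1/m}\le\frac\pi2\sqrt m\,\big(\E\|\nabla F(g)\|^m\big)^{1/m}\qquad(m\ge2).
\]
Hence $(\E|\zeta_y|^m)^{2/m}\le8\pi^2b\sigma^2\le80b\sigma^2$, and
\[
\E\max_y\zeta_y^2\le\Big(\sum_y\E|\zeta_y|^m\Big)^{2/m}\le|\CY|^{1/b}\cdot80b\sigma^2=160b\sigma^2.
\]
Adding the two parts proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:balls}}\label{app:balls}

By scaling, assume $r=1$, and put $L=2\epsilon^{-2}$. Let $\Pi$ be a homogeneous Poisson process in $\RR^d$ with mean $e^{-\epsilon d}$ points in a ball of radius $1+2\epsilon$. Call $c\in\Pi$ \emph{crowded} if it lies in a ball of radius $1+\epsilon$ that contains more than $L$ points of $\Pi$. Let $Z$ consist of the points of $\Pi$ that are not crowded and are within distance one of $P$. Then $Z$ is almost surely finite and has property 1. Let $P'$ be the set of points of $P$ that have property 2.

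Fix $w\in P$. Let $E$ be the event that $B(w,1+\epsilon)$ contains exactly one point $c$ of $\Pi$, and that $\|c-w\|\le1$. The mean number of points in $B(w,1+\epsilon)$ is at most one, so
\[
\Pr(E)\ge e^{-\epsilon d}(1+2\epsilon)^{-d}e^{-1}\ge e^{-3\epsilon d-1}.
\]
Condition on $E$ and on $c$. The other points form a Poisson process outside $B(w,1+\epsilon)$. By \eqref{eq:vol}, we can fix an $\epsilon$-cover of $B(c,1+\epsilon)$ of size at most $(4/\epsilon)^d$. If $c$ is crowded, then the ball of radius $1+2\epsilon$ around some point of this cover contains at least $L$ of the other points. A Poisson variable of mean $\tau$ is at least $L$ with probability at most $\tau^L/L!$. The conditional probability that $c$ is crowded is therefore at most
\[
\frac{(4/\epsilon)^de^{-\epsilon dL}}{L!}=\frac1{L!}\Big(\frac4\epsilon e^{-2/\epsilon}\Big)^d\le\frac12.
\]
If $E$ holds and $c$ is not crowded, then $w\in P'$. Hence $\E|P'|\ge e^{-3\epsilon d}|P|/(2e)$. Since $2e<6$, some realization has the required size. \qed

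\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Write $\delta=\delta_k$, so that $\sqrt{d/T}\le\delta\le1$. Let $P_0$ be a maximal $\delta$-separated subset of $\CW$. Then $|P_0|\ge N(\CW,\delta)$. By \eqref{eq:vol} and the hypothesis on $\CW$, also $|P_0|\le e^{T/2}(3\sqrt{T/d})^d$. Since $0.6<e^{-0.51}$,
\begin{equation}\label{eq:far}
|P_0|\,0.6^T\le\Big(3\sqrt{T/d}\;e^{-0.01T/d}\Big)^d\le e^{O(d)}.
\end{equation}

\medskip\noindent\textbf{Step 1: Smooth features.}
Let $\sig(\theta)=1/(1+e^{-\theta})$. Each derivative of positive order of $\log\sig$ and of $\log(1-\sig)$ is bounded. By Fa\`a di Bruno's formula, there is $a\in(0,1]$, depending only on $k$, with the following property. If $\theta:\RR^d\to\RR$ satisfies $\|D^j\theta\|\le a$ for $1\le j\le k$, then the derivatives of $\log\sig(\theta)$ and $\log(1-\sig(\theta))$ of orders $1,\dots,k$ have norm at most one. Call such a $\theta$ \emph{admissible}.

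By a \emph{feature with logit $\theta$} we mean a feature under which the first bit of the label equals one with probability $\sig(\theta(w))$, and the other bits are independent fair coins. It satisfies Definition~\ref{def:class} when $\theta$ is admissible.

Bernoulli laws with means $p,p'$ have affinity at most $1-(p-p')^2/4$, and $\sig'\ge1/6$ on $[-1,1]$. Therefore
\begin{equation}\label{eq:aff}
\text{bits with logits $\theta,\theta'\in[-1,1]$ have affinity at most }1-(\theta-\theta')^2/144.
\end{equation}

Fix a smooth $\chi:\RR\to[0,1]$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. For $0<\epsilon\le1$, put
\[
\chi_\epsilon(v)=\chi\big((\|v\|^2-1)/\epsilon\big).
\]
This function equals one on $B(0,1)$ and is supported in $B(0,1+\epsilon)$. On that ball, the first two derivatives of $(\|v\|^2-1)/\epsilon$ have norm at most $4/\epsilon$, and the higher ones vanish. So there is $K\ge1$, depending only on $k$, such that
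\begin{equation}\label{eq:bump}
\|D^j\chi_\epsilon\|\le K\epsilon^{-j}\qquad(1\le j\le k).
\end{equation}

\medskip\noindent\textbf{Step 2: Coarse features.}
Put $\Lambda=6K/a$ and take a maximal $1$-separated subset of $\CW$. By \eqref{eq:vol} and greedy coloring, it splits into at most $(1+8\Lambda)^d$ sets that are $4\Lambda$-separated. For one of them, $Z_0$, the set $P_1=P_0\cap\bigcup_{c\in Z_0}B(c,1)$ has at least $(1+8\Lambda)^{-d}|P_0|$ points. We call the sets $P_1\cap B(c,1)$ \emph{clusters}. They have diameter at most two.

Let $\nu_0$ draw independent uniform signs $s_c$ and output the feature with logit
\[
\theta(w)=6\sum_{c\in Z_0}s_c\,\chi_1\big((w-c)/\Lambda\big).
\]
The summands have disjoint supports, so $\theta$ is admissible by \eqref{eq:bump}. The logits $6$ and $-6$ give affinity $1/\cosh3<0.1$. Hence $A_{\nu_0}(w,w')\le0.55$ when $w$ and $w'$ lie in different clusters.

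\medskip\noindent\textbf{Step 3: Fine features.}
Put $r_j=8^j\delta$ for $j\ge1$. We construct a set $P\subset P_1$ with $|P|\ge e^{-O(d)}|P_1|$ and a distribution $\nu_1$ on features. They will satisfy, for all $w,w'\in P$ in the same cluster and all $j\ge1$,
\begin{equation}\label{eq:fine}
\|w-w'\|>2r_j\quad\Longrightarrow\quad1-A_{\nu_1}(w,w')\ge\kappa\,8^j\,\frac dT,
\end{equation}
where $\kappa>0$ depends only on $k$.

\smallskip\noindent\emph{Case 1: $\delta=d/\sqrt{bT}$.}
Take $P=P_1$. Let $\nu_1$ draw $b$ distinct coordinates $i_1,\dots,i_b$ and a phase $\varphi\in\{0,\pi/2\}$ uniformly at random. Under this feature the bits of the label are independent, and bit $l$ has the admissible logit $\theta_l(w)=a\sin(w_{i_l}+\varphi)$. The log-likelihood is a sum of functions of distinct coordinates. Its derivatives of orders $2,\dots,k$ are thus diagonal forms with entries in $[-1,1]$, and they have norm at most one by Cauchy--Schwarz.

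Let $w,w'$ lie in one cluster, and put $S=\sum_l(\theta_l(w)-\theta_l(w'))^2\le\|w-w'\|^2\le4$. By \eqref{eq:aff}, the two label distributions have affinity at most $e^{-S/144}\le1-S/288$. Since $|w_i-w_i'|\le\pi$ for all $i$,
\[
\E S=\frac bd\sum_{i=1}^d2a^2\sin^2\frac{w_i-w_i'}2\ \ge\ \frac{2a^2b}{\pi^2d}\|w-w'\|^2=\frac{2a^2}{\pi^2}\cdot\frac{\|w-w'\|^2}{\delta^2}\cdot\frac dT.
\]
This proves \eqref{eq:fine}.

\smallskip\noindent\emph{Case 2: $\delta=(d/T)^{1/(2k)}<d/\sqrt{bT}$.}
Here $T^{k-1}<d^{2k-1}$, so $T<d^3$ and $\delta\ge d^{-1/2}$. The number $n$ of indices $j\ge1$ with $r_j\le1$ is therefore at most $\log_8\sqrt d\le d$. Starting from $P_1$, apply Lemma~\ref{lem:balls} successively for $j=1,\dots,n$, with radius $r_j$ and $\epsilon_j=2^{-j}$. We obtain sets of centers $Z_1,\dots,Z_n$ and a set $P$ that has property 2 for each of them, with
\[
|P|\ge6^{-n}e^{-3d\sum_j\epsilon_j}|P_1|\ge6^{-d}e^{-3d}|P_1|.
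\]
With probability $2^{-j}$, for $1\le j\le n$, let $\nu_1$ draw independent uniform signs $s_c$ and output the feature with logit
\[
\theta(w)=\beta_j\sum_{c\in Z_j}s_c\,\chi_{\epsilon_j}\big((w-c)/r_j\big),\qquad\beta_j=\frac a{2K}\epsilon_j^{k+2}r_j^k\le1.
\]
With the remaining probability it outputs the feature with logit zero. By property 1 and \eqref{eq:bump}, the derivatives of $\theta$ of orders $1,\dots,k$ have norm at most $\beta_j\cdot2\epsilon_j^{-2}\cdot K(\epsilon_jr_j)^{-k}=a$. So $\theta$ is admissible.

Suppose that $w,w'\in P$ lie in one cluster and $\|w-w'\|>2r_j$. Then $r_j<1$, so $j\le n$. By property 2, a feature of level $j$ has $\theta(w)=\beta_js_c$ and $\theta(w')=\beta_js_{c'}$, where $\|w-c\|\le r_j$ and $\|w'-c'\|\le r_j$. In particular $c\ne c'$, and \eqref{eq:aff} gives
\[
1-A_{\nu_1}(w,w')\ge2^{-j}\cdot\frac{2\beta_j^2}{144}.
\]
Since $\beta_j=\frac a{2K}2^{j(2k-2)}\delta^k\ge\frac a{2K}4^j\sqrt{d/T}$, this proves \eqref{eq:fine}.

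\medskip\noindent\textbf{Step 4: Summing the affinities.}
Let $\nu=0.9\,\nu_0+0.1\,\nu_1$, and let $\CX$ be its finite support. This defines $f\in\CF_k(1)$. Fix $w\in P$.

If $w'\in P$ lies in another cluster, then $A_\nu(w,w')\le0.9\cdot0.55+0.1\le0.6$. If $w'$ lies in the same cluster and $2r_j<\|w-w'\|\le2r_{j+1}$ for some $j\ge1$, then $A_\nu(w,w')^T\le e^{-0.1\kappa8^jd}$ by \eqref{eq:fine}. By \eqref{eq:vol}, for each $j\ge0$ at most $8^{(j+2)d}$ points of $P$ are within $2r_{j+1}$ of $w$. Therefore
\[
\sum_{w'\in P}A_\nu(w,w')^T\le|P_0|\,0.6^T+64^d+\Big(\sum_{j\ge1}8^{j+2}e^{-0.1\kappa8^j}\Big)^d\le e^{O(d)},
\]
where the last step uses \eqref{eq:far}. Since $\log|P|\ge\log N(\CW,\delta)-O(d)$, Lemma~\ref{lem:info} gives the bound on $r_T^*$. The proof of that lemma gives the same bound for the expected regret. \qed

\section{Proof of Theorem~\ref{th:bayes}}\label{app:bayes}

We use the notation of Step 1 in Appendix~\ref{app:lower}.

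\medskip\noindent\textbf{Part (i).}
Let $\CX=\CW$ and
\[
f(w,x)=\sig\big(6e^{-\|w-x\|^2/\Gamma^2}\big).
\]
The derivatives of $e^{-\|v\|^2}$ of orders up to $k$ have norms bounded independently of $d$. The logit is therefore admissible for a large enough $\Gamma$ depending only on $k$.

Put $G(r)=\log\sig(6)-\log\sig(6e^{-r^2/\Gamma^2})$. As a function of $r^2$, it vanishes at zero and has a positive continuous derivative. Also $G(2\Gamma)>0.6$. Hence $G(r)\ge\min\{\kappa'r^2,0.6\}$ for some $\kappa'>0$ depending only on $k$.

Let $\delta=\sqrt{d/T}$, and let $P_0$ be a maximal $\delta$-separated subset of $\CW$. The estimate \eqref{eq:far} holds for this set too. For $x\in P_0$, consider the sequence with $x_t=x$ and $y_t=1$ in every round. Since $f\ge1/2$, truncation can only lower the probability of the label $1$. By \eqref{eq:bayes}, the regret of a truncated mixture with prior $\mu$ against the parameter $x$ is at least
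\[
-\log\int e^{-TG(\|w-x\|)}\,d\mu(w).
\]
For any $w\in\RR^d$, split $P_0$ into the shells $n\delta\le\|w-x\|<(n+1)\delta$. By \eqref{eq:vol}, \eqref{eq:far} and $e^{-0.6}<0.6$,
\[
\sum_{x\in P_0}e^{-TG(\|w-x\|)}\le|P_0|\,0.6^T+\sum_{n\ge0}(2n+3)^de^{-\kappa'n^2d}\le e^{O(d)}.
\]
Integrating against $\mu$ shows that for some $x\in P_0$ the integral above is at most $e^{O(d)}/|P_0|$. Since $|P_0|\ge N(\CW,\delta)$, this proves (i).

\medskip\noindent\textbf{Part (ii).}
Take $k=2$, and put
\[
r^2=\frac{128K}a\cdot\frac dT\log\frac Td,\qquad\beta=\frac{ar^2}{16K},
\]
so that $\beta T/8=d\log(T/d)$. Let $P$ be a maximal $r$-separated subset of the unit ball. When $T/d$ is large enough, $d/T\le r\le1$ and $r^{-d}\le|P|\le(3/r)^d\le e^{T/8}$. By the Gilbert--Varshamov bound, there are vectors $s_c\in\{\pm1\}^T$, $c\in P$, with $\langle s_c,s_{c'}\rangle\le T/2$ for $c\ne c'$. Let $x_t$ be the feature with logit
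\[
\theta_t(w)=\beta\sum_{c\in P}s_{c,t}\,\chi_1\big(4(w-c)/r\big).
\]
The summands are supported in the disjoint balls $B(c,r/2)$, so $\theta_t$ is admissible by \eqref{eq:bump}.

Given the prior, choose $c\in P$ such that $B(c,r/2)$ has prior mass at most $1/|P|$, and let $y_t=(1+s_{c,t})/2$. The loss of a logit $\theta$ in round $t$ lies between $\log2-s_{c,t}\theta/2$ and $\log2-s_{c,t}\theta/2+\theta^2/8$. Since $\beta\le1$, the parameter $c$ has total loss at most $T\log2-3\beta T/8$.

Truncation shrinks logits symmetrically toward zero. Every truncated expert thus has logit sequence $\lambda s_{c'}$ for some $c'\in P$ and $0\le\lambda\le\beta$. For $w\in B(c,r/2)$ we may take $c'=c$, and the total loss is at least that of the parameter $c$. For any other $w$ we may take $c'\ne c$, and the total loss is at least $T\log2-\beta T/4$. By \eqref{eq:bayes}, the regret is at least
\[
-\log\big(|P|^{-1}+e^{-\beta T/8}\big)\ge-\log(2r^d)=\frac d2\log\frac Td-\frac d2\log\log\frac Td-O(d).
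\]
This proves (ii). \qed

\end{document}
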